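# Sharp Coerciveness of the Cosh-Weighted Finite Hilbert Transform in Weighted L² Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the best constant $a(\phi)$ in the weighted $L^2$ coerciveness inequality for the transform with kernel $\cosh[\phi(s)-\phi(t)]/[\pi(s-t)]$ on $(-1,1)$, where $\phi$ is bounded and measurable. For real $\phi$, a Plancherel-like equality gives $a(\phi)=1$. For complex $\phi$, we find a necessary and sufficient condition for coerciveness. If $\operatorname{Im}\phi$ is continuous, we prove that adding a real part never lowers the constant: $a(\phi)\ge a(i\operatorname{Im}\phi)$. For $\phi(t)=\mu t$ with complex $\mu$, we determine the optimal lower bound that depends only on $\eta=\operatorname{Im}\mu$. We also find the asymptotics of each small singular value as $|\eta|\to\infty$, uniformly in $\operatorname{Re}\mu$. In particular, the best constant is asymptotic to $8\sqrt{2\pi}\,|\eta|e^{-2|\eta|}$.

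## I. Mathematical preliminary and earlier work

The finite Hilbert transform (FHT) on $I=(-1,1)$ is the principal value integral

$$Hf(s)=\frac1\pi\int_{-1}^1\frac{f(t)}{s-t}\,dt .$$

Put $w(t)=\sqrt{1-t^2}$. As in [10], $L^2_d$ and $L^2_m$ are the Hilbert spaces on $I$ with inner products

$$\langle f,g\rangle_d=\frac1\pi\int_{-1}^1\frac{f\bar g}{w}\,dt,\qquad \langle f,g\rangle_m=\frac1\pi\int_{-1}^1 f\bar g\,w\,dt .$$

Norms and adjoints on $I$ refer to $L^2_d$ unless marked otherwise. The substitution $t=\cos\theta$ identifies $L^2_d$ with $L^2((0,\pi),d\theta/\pi)$, and the classical Chebyshev relations [9] become $H\sin n\theta=\cos n\theta$ for $n\ge1$. We have $H^*=-wHw^{-1}$. Lemmas 2 and 3 of [10], in polarized form, state that

$$\langle Hf,Hg\rangle_d=\langle f,g\rangle_d,\qquad \langle Hf,Hg\rangle_m=\langle f,g\rangle_m-\ell(f)\overline{\ell(g)},\qquad \ell(f)=\frac1\pi\int_{-1}^1f\,dt. \tag{1.1}$$

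Let $\phi=\rho+i\psi\in L^\infty(I)$, with $\rho,\psi$ real. We define

$$C_\phi f(s)=\frac1\pi\int_{-1}^1\frac{\cosh[\phi(s)-\phi(t)]}{s-t}f(t)\,dt, \tag{1.2}$$

and we define $S_\phi$ in the same way with $\sinh$ in place of $\cosh$. Both are bounded on $L^2_d$ and $L^2_m$, since

$$C_\phi\pm S_\phi=e^{\pm\phi}He^{\mp\phi}. \tag{1.3}$$

The objects of this paper are the constants

$$a(\phi)=\inf_{f\ne0}\frac{\|C_\phi f\|}{\|f\|},\qquad a_k(\phi)=\sup_{\operatorname{codim}W\le k}\ \inf_{0\ne f\in W}\frac{\|C_\phi f\|}{\|f\|}, \tag{1.4}$$

where $W$ runs over closed subspaces of $L^2_d$. Thus $a=a_0$ is the best coerciveness constant, and $a_0\le a_1\le\cdots$ are the singular values counted from below. When $\phi(t)=\mu t$ with $\mu=\xi+i\eta$, we write $C_\mu$, $S_\mu$, $a(\mu)$ and $a_k(\mu)$.

Rullgård [8] reduced the inversion of the exponential Radon transform from 180° data to the inversion of $C_\mu$. Real $\mu$ occurs in single photon emission computed tomography (SPECT), and imaginary $\mu$ occurs in ultrasound and seismic imaging; see [10].

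You [10, Theorem 2] proved that $a(\mu)\ge1-\tanh^2\mu$ for real $\mu$. His method also covers $\mu=i\eta$ with $|\eta|<\pi/4$. Bertola, Katsevich and Tovbis [2] found an explicit inverse, the null space and the range of $C_\mu$ in $L^p$. You [11] rederived their formulas in $L^2_d$ and $L^2_m$ for complex $\mu$, so it is known that $a(\mu)>0$ for every $\mu$. The Cauchy–Schwarz inequality, applied to their formula (see (4.2) below), gives

$$a(\mu)\ge 1/\cosh 2\eta . \tag{1.5}$$

We have not seen (1.5) stated, but it is implicit in [2, 11], and we take it as the bound to be improved.

Our main results are as follows. Theorem 1 extends (1.1) to every bounded real $\phi$. Theorem 2 characterizes the bounded complex $\phi$ for which $C_\phi$ is coercive. Theorem 3, the central result, is the comparison $a(\rho+i\psi)\ge a(i\psi)$ for bounded $\rho$ and continuous $\psi$. For constant attenuation, Theorems 4 and 5 give

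$$\min_{\xi\in\mathbb R}a(\xi+i\eta)=\frac1{\sqrt{1+\|S_\eta\|^2}},\qquad a(\xi+i\eta)=8\sqrt{2\pi}\,|\eta|e^{-2|\eta|}\bigl(1+O(1/|\eta|)\bigr). \tag{1.6}$$

The first formula holds for every real $\eta$, and the second is uniform in $\xi$. Hence (1.5) is too small by a factor asymptotic to $4\sqrt{2\pi}\,|\eta|$.

For a bounded Hilbert space operator $T$ we use the singular values

$$\sigma_k(T)=\inf_{\operatorname{codim}W\le k}\|T|_W\|=\sup_{\dim W=k+1}\ \min_{g\in W,\ \|g\|=1}\|Tg\|. \tag{1.7}$$

They satisfy $|\sigma_k(T)-\sigma_k(T')|\le\|T-T'\|$. For standard facts on the Hardy spaces $\mathcal H^p$ and on Hankel and Toeplitz operators, we refer to [7].

## II. Plancherel-like Equalities with Attenuation

We work on the circle $\mathbb T$, with $z=e^{i\theta}$ and $L^2=L^2(\mathbb T,d\theta/2\pi)$. A source $f\in L^2_d$ is extended as an odd function of $\theta$, while $\phi$, $C_\phi f$ and $S_\phi f$ are extended as even functions. Both extensions preserve norms. We write $\check g(\theta)=g(-\theta)$.

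Let $P_+,P_0,P_-$ be the projections onto positive, zero and negative frequencies, and let $\Sigma=P_+-P_-$. Then $H=i\Sigma$ on odd functions and $H^*=-i\Sigma$ on even functions. With $E=e^\phi$, put

$$Y=E\Sigma E^{-1},\qquad Y'=E^{-1}\Sigma E,\qquad A_\phi=\tfrac12(Y+Y').$$

By (1.3), for odd $f$,

$$C_\phi f=iA_\phi f,\qquad S_\phi f=\tfrac i2(Y-Y')f. \tag{2.1}$$

**Lemma 1.** *For every $\phi\in L^\infty(I)$ we have $a(\phi)\le1$.*

**Proof.** For $g\in L^2$, we have $\Sigma(z^{\pm n}g)\mp z^{\pm n}g\to0$ as $n\to\infty$. Taking $g=E$ and $g=E^{-1}$ gives $A_\phi z^{\pm n}\mp z^{\pm n}\to0$. Hence $\|C_\phi\sin n\theta-\cos n\theta\|\to0$. □

**Theorem 1.** *Let $\phi\in L^\infty(I)$ be real. For $f\in L^2_d$,*

$$\|C_\phi f\|_d^2=\|f\|_d^2+\|S_\phi f\|_d^2. \tag{2.2}$$

*For $f\in L^2_m$,*

$$\|C_\phi f\|_m^2+|\ell(f\cosh\phi)|^2=\|f\|_m^2+\|S_\phi f\|_m^2+|\ell(f\sinh\phi)|^2. \tag{2.3}$$

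**Proof.** Since $\phi$ is real, (1.3) gives in either space

$$\|C_\phi f\|^2-\|S_\phi f\|^2=\operatorname{Re}\langle e^{\phi}He^{-\phi}f,\,e^{-\phi}He^{\phi}f\rangle=\operatorname{Re}\langle He^{-\phi}f,\,He^{\phi}f\rangle .$$

Now apply (1.1), using $\langle e^{-\phi}f,e^\phi f\rangle=\|f\|^2$ and

$$\operatorname{Re}\bigl[\ell(e^{-\phi}f)\overline{\ell(e^\phi f)}\bigr]=|\ell(f\cosh\phi)|^2-|\ell(f\sinh\phi)|^2 .\qquad\square$$

**Corollary 1.** *For real $\phi\in L^\infty(I)$, we have $a(\phi)=1$, and*

$$\|f\|_m^2\le\|C_\phi f\|_m^2+|\ell(f\cosh\phi)|^2\qquad (f\in L^2_m).$$

At $\mu=4$, the constant of [10, Theorem 2] is about $0.0013$, whereas the true constant is $1$. The second inequality is a stability estimate for the data used in [10, Theorem 4], with a constant independent of the attenuation.

## III. Coerciveness for Complex Attenuation

**Lemma 2.** *For $f\in L^2_d$, put $p=P_+(E^{-1}f)$, $u=Ep$ and $v=E^{-1}P_-(Ef)$. The map $f\mapsto p$ is an isomorphism onto $P_+L^2$, with $f=E(p-\check p)$ and $\|E^{-1}f\|^2=2\|p\|^2$. Moreover,*

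$$u-v=-iC_\phi f,\qquad u+v=f-iS_\phi f, \tag{3.1}$$

$$-iEC_\phi f=(P_++P_0)(E^2p)+\bigl(P_+(E^2p)\bigr)^{\vee}. \tag{3.2}$$

**Proof.** The statements on $f\mapsto p$ hold because $E^{-1}f$ is odd. Since $P_0(E^{\pm1}f)=0$, we have $2u=f+Yf$ and $2v=f-Y'f$. With (2.1), this gives (3.1). Finally,

$$E(u-v)=E^2p-P_-(E^2p)+P_-(E^2\check p),$$

which is (3.2) because $E$ is even. □

Consider the Hankel operator $\Gamma g=P_-(e^{2i\psi}g)$ on $P_+L^2$, and let $\kappa_k=\sigma_k(\Gamma)\le1$. These numbers do not depend on $\rho$. Nehari's theorem [6] states that

$$\kappa_0=\operatorname{dist}_{L^\infty}(ze^{2i\psi},\mathcal H^\infty).$$

We write $\operatorname{osc}\rho=\operatorname{ess\,sup}\rho-\operatorname{ess\,inf}\rho$.

**Theorem 2.** *For every $\phi=\rho+i\psi\in L^\infty(I)$ and every $k\ge0$,*

$$\sqrt{\frac{1-\kappa_k}{1+\kappa_k}}\ \le\ a_k(\phi)\ \le\ e^{2\operatorname{osc}\rho}\sqrt{1-\kappa_k^2}. \tag{3.3}$$

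*In particular, $C_\phi$ is coercive on $L^2_d$ if and only if $\operatorname{dist}_{L^\infty}(ze^{2i\psi},\mathcal H^\infty)<1$. Also $a_k(\phi)\ge\frac12a_k(i\psi)$.*

**Proof.** Let $h$ be an outer function with $|h|=e^\rho$, and put $g=hp$. Then $f\mapsto g$ is an isomorphism of $L^2_d$ onto $P_+L^2$. The function $g_-=P_-(Ef)/\bar h$ lies in $P_-L^2$, and

$$\|g\|=\|u\|,\qquad\|g_-\|=\|v\|,\qquad\langle u,v\rangle=\langle\Gamma g,g_-\rangle .$$

For the lower bound we may assume $\kappa_k<1$. Let $\kappa_k<\kappa<1$. On a subspace of codimension at most $k$ we have $|\langle u,v\rangle|\le\kappa\|u\|\|v\|$. For $f$ in that subspace,

$$\|C_\phi f\|^2=\|u-v\|^2\ge(1-\kappa)(\|u\|^2+\|v\|^2)\ge\frac{1-\kappa}{1+\kappa}\|u+v\|^2 .$$

By (3.1), $f$ is the odd part of $u+v$, so $\|u+v\|\ge\|f\|$. Letting $\kappa\downarrow\kappa_k$ proves the lower bound.

For the upper bound, note that $E^2p=\bar he^{2i\psi}g$ and that multiplication by $\bar h$ preserves $P_-L^2$. Thus

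$$(1-P_-)(E^2p)=(1-P_-)\,\bar h\,(1-P_-)(e^{2i\psi}g).$$

Lemma 2 now gives

$$\|C_\phi f\|\le\sqrt2\,e^{\operatorname{osc}\rho}\bigl(\|g\|^2-\|\Gamma g\|^2\bigr)^{1/2},\qquad\|f\|\ge\sqrt2\,e^{-\operatorname{osc}\rho}\|g\|.$$

A subspace of dimension $k+1$ meets every subspace of codimension at most $k$ nontrivially. The second formula in (1.7) therefore yields the upper bound.

The last assertion follows from the lower bound for $\phi$ and the upper bound for $i\psi$. □

**Corollary 2.** *If $\psi$ is at uniform distance less than $\pi/4$ from a real continuous function on $[-1,1]$, then $C_{\rho+i\psi}$ is coercive for every bounded real $\rho$. For $\psi(t)=\frac\pi4\operatorname{sgn}t$, it is coercive for no such $\rho$.*

**Proof.** Choose a real polynomial $\psi_1$ with $\|\psi-\psi_1\|_\infty<\pi/4$. The function $h_1=\exp(2i(1+\Sigma)\psi_1)$ is invertible in $\mathcal H^\infty$ and has argument $2\psi_1$. Hence $\|e^{2i\psi}-\varepsilon h_1\|_\infty<1$ for small $\varepsilon>0$, and $\kappa_0<1$.

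In the second case, $e^{2i\psi}=i\operatorname{sgn}\cos\theta$. By the Hartman–Wintner theorem [7], the self-adjoint Toeplitz operator with symbol $\operatorname{sgn}\cos\theta$ has spectrum $[-1,1]$. So $0$ lies in its essential spectrum, and it is not bounded below on $P_+L^2$. This means $\kappa_0=1$. □

We next remove the factor $\frac12$ from the comparison of $a(\phi)$ with $a(i\psi)$. The method is to add terms of mean zero to the desired inequality until it holds pointwise, an idea that goes back to Helson–Szegő [5] and Cotlar–Sadosky [3]. The required multipliers will be built from an extremal function for $\rho=0$. Step 2 below adapts the analysis of maximizing vectors by Adamyan, Arov and Krein [1].

**Lemma 3.** *Let $\psi$ be a nonconstant real polynomial, and put $a=a(i\psi)$ and $\lambda=a^{-2}$. There are $M,M'\in L^\infty(\mathbb T)$ with*

$$ze^{2i\psi}M\in\mathcal H^\infty,\qquad ze^{-2i\psi}M'\in\mathcal H^\infty, \tag{3.4}$$

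*such that, at almost every point of $\mathbb T$ and for all $x,y,g\in\mathbb C$,*

$$\tfrac12\operatorname{Re}\Bigl[M(x+y-ig)\overline{(x+y+ig)}+M'(x-y-ig)\overline{(x-y+ig)}\Bigr]+\lambda|g|^2-|x|^2\ge0. \tag{3.5}$$

**Proof.** In this proof $E=e^{i\psi}$, $C=C_{i\psi}$, $S=S_{i\psi}$ and $A=A_{i\psi}$. Corollary 2 gives $a>0$.

*Step 1: definition of the multipliers.* Both operators in (1.3) are now isometries, so $C^*C+S^*S=1$. The operator $S$ has an entire kernel and is compact and nonzero. Hence $a<1$, and $a^2$ is an eigenvalue of $C^*C$. Since $C$ has a real kernel, we can choose a real eigenfunction $f_0$. Put $g_0=Cf_0$, which is real and nonzero.

The function $f_0=(1-a^2)^{-1}S^*Sf_0$ is $w$ times an entire function. Thus $f_0$ and $g_0$ are real-analytic on $\mathbb T$, and $f_0g_0$ has only finitely many zeros.

The operator $A$ is self-adjoint and interchanges odd and even functions. So $C^*=-iA$ on even functions, and

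$$Af_0=-ig_0,\qquad Ag_0=ia^2f_0 .$$

For real $g$ we also have $Y'g=-\overline{Yg}$. Therefore there are real functions $D$ and $T$ such that

$$\begin{aligned}\zeta&:=(1+Y)f_0=f_0+D-ig_0,&\qquad\chi&:=-i\lambda(1+Y')g_0=f_0-i\lambda g_0+iT,\\ \zeta'&:=(1+Y')f_0=f_0-D-ig_0,&\chi'&:=-i\lambda(1+Y)g_0=f_0-i\lambda g_0-iT.\end{aligned} \tag{3.6}$$

Define $M=\chi/\zeta$ and $M'=\chi'/\zeta'$.

*Step 2: analyticity.* Put $\Omega=P_-+\frac12P_0$. For any $f$ and the corresponding $p$ of Lemma 2, formula (3.2) gives

$$\|f\|^2-\|Cf\|^2=2\langle\Omega E^2p,E^2p\rangle .$$

Hence $\langle\Omega E^2p,E^2p\rangle\le(1-a^2)\|p\|^2$ on $P_+L^2$, with equality for $p=P_+(E^{-1}f_0)$. Fix this $p$ and put $q=\Omega(E^2p)$. Maximality implies $P_+(E^{-2}q)=(1-a^2)p$.

The function $E^2p-q$ lies in $\mathcal H^2$ and has mean $P_0q$. Thus, for $n\ge0$,

$$(1-a^2)\langle z^np,p\rangle=\langle z^nE^2p,q\rangle=\langle z^nq,q\rangle+\delta_{n0}|P_0q|^2 .$$

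Comparing Fourier coefficients of real functions, we obtain

$$(1-a^2)|p|^2=|q|^2+|P_0q|^2\quad\text{on }\mathbb T. \tag{3.7}$$

We have $\zeta=2Ep$, and (3.2) gives $E\chi=2\lambda(E^2p-q)$. So

$$M=\lambda\Bigl(1-\frac q{E^2p}\Bigr).$$

By (3.7), $M$ is bounded and $\operatorname{Re}M>0$.

Factor $p=\vartheta p_1$, with $\vartheta$ inner and $p_1/z$ outer. Put $q_1=\bar\vartheta q\in(P_-+P_0)L^2$. Completing squares gives

$$2\operatorname{Re}\langle E^2p_1,q_1\rangle-\|q_1\|^2-|P_0q_1|^2\ \le\ \langle\Omega E^2p_1,E^2p_1\rangle\ \le\ (1-a^2)\|p\|^2, \tag{3.8}$$

and the first inequality is an equality only if $q_1=\Omega(E^2p_1)$. On the other hand,

$$\langle E^2p_1,q_1\rangle=(1-a^2)\|p\|^2,\qquad\|q_1\|=\|q\|,\qquad|P_0q_1|=|\vartheta(0)||P_0q|\le|P_0q|.$$

By (3.7), the left side of (3.8) is at least $(1-a^2)\|p\|^2$. Hence $q_1=\Omega(E^2p_1)$, and

$$zE^2M=\lambda\,\frac{E^2p_1-q_1}{p_1/z}$$

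is a bounded quotient of an $\mathcal H^2$ function by an outer function. It therefore belongs to $\mathcal H^\infty$.

Replacing $\psi$ by $-\psi$ leaves $C$, $f_0$ and $g_0$ unchanged and exchanges $M$ with $M'$. This proves (3.4) and also $\operatorname{Re}M'>0$.

*Step 3: the product $MM'$.* By (3.6), $\operatorname{Im}(\zeta\zeta')=-2f_0g_0$, and the function $\chi\chi'-\lambda\zeta\zeta'$ is real. This function also lies in $\mathcal H^1$, because

$$\chi\chi'=-\lambda^2\,(1+\Sigma)(Eg_0)\cdot(1+\Sigma)(E^{-1}g_0),\qquad\zeta\zeta'=4P_+(E^{-1}f_0)\cdot P_+(Ef_0).$$

It is therefore constant. Its mean is $-\gamma$, where $\gamma=\lambda^2|P_0(Eg_0)|^2\ge0$. Thus $MM'=\lambda-\gamma/(\zeta\zeta')$, and

$$\operatorname{Im}(MM')=-\frac{2\gamma f_0g_0}{|\zeta\zeta'|^2}. \tag{3.9}$$

*Step 4: positivity.* Write $\frac12(M+M')=\alpha_1+i\alpha_2$ and $\frac12(M-M')=\beta_1+i\beta_2$ in real and imaginary parts. The left side of (3.5) is the Hermitian form in $(x,y,g)$ with matrix

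$$Q=\begin{pmatrix}\alpha_1-1&\beta_1&\alpha_2\\ \beta_1&\alpha_1&\beta_2\\ \alpha_2&\beta_2&\lambda-\alpha_1\end{pmatrix}.$$

By (3.6),

$$\tfrac12(M\zeta+M'\zeta')=f_0-i\lambda g_0,\qquad\operatorname{Re}(M\zeta-M'\zeta')=0 .$$

These three real equations say exactly that $Q(f_0,D,g_0)^{\mathsf T}=0$.

Fix a point where $f_0g_0\ne0$. Subtracting a multiple of this null vector from $(x,y,g)$ reduces (3.5) to the case $g=0$. It remains to show that the upper left $2\times2$ block of $Q$ is positive semidefinite.

Step 2 gives $\alpha_1>0$, so it suffices to check the determinant $\Delta=\alpha_1(\alpha_1-1)-\beta_1^2$. Eliminating $D$ from the first two null vector equations gives

$$\Delta f_0=-(\alpha_1\alpha_2-\beta_1\beta_2)g_0=-\tfrac12\operatorname{Im}(MM')\,g_0 .$$

By (3.9), $\Delta=\gamma g_0^2/|\zeta\zeta'|^2\ge0$. □

**Theorem 3.** *Let $\psi$ be real and continuous on $[-1,1]$. For every real $\rho\in L^\infty(I)$,*

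$$a(\rho+i\psi)\ge a(i\psi)>0. \tag{3.10}$$

**Proof.** Positivity is Corollary 2. By (1.3), $a(\phi)$ depends continuously on $\phi\in L^\infty(I)$. We may therefore assume that $\psi$ is a nonconstant polynomial.

Let $\phi=\rho+i\psi$ and $f\in L^2_d$. Let $u,v$ be the functions of Lemma 2 for $\phi$, and let $u',v'$ be those for $-\phi$. In (3.5), take

$$x=f,\qquad y=-iS_\phi f,\qquad g=C_\phi f .$$

Since $C_{-\phi}=C_\phi$ and $S_{-\phi}=-S_\phi$, formula (3.1) turns (3.5) into

$$2\operatorname{Re}\bigl(Mu\bar v+M'u'\overline{v'}\bigr)+\lambda|C_\phi f|^2-|f|^2\ge0. \tag{3.11}$$

Now

$$u\bar v=e^{2i\psi}\,P_+(e^{-\phi}f)\,\overline{P_-(e^\phi f)}\in e^{2i\psi}z^2\mathcal H^1 .$$

By (3.4), $Mu\bar v$ belongs to $z\mathcal H^1$ and has mean zero. The same holds for $M'u'\overline{v'}$. Integrating (3.11) gives $\|f\|^2\le\lambda\|C_\phi f\|^2$. □

**Remark 1.** The same constants govern the problem in $L^2_m$. Multiplication by $w$ is unitary from $L^2_m$ to $L^2_d$, and $wC_\phi w^{-1}=-C_{\bar\phi}^{\,*}$. Also $a(\bar\phi)=a(\phi)$. Hence, if $a(\phi)>0$, then $C_\phi$ maps $L^2_m$ onto itself, and $a(\phi)$ is the best constant in

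$$\|C_\phi f\|_m\ge a\operatorname{dist}_m(f,\ker C_\phi).$$

## IV. Best Constants for Constant Attenuation

For $\phi=\mu t$, the next lemma is due to Bertola, Katsevich and Tovbis [2]; see also [11]. Lemma 2 gives a short proof that covers variable $\phi$ as well. Put $\omega=H^*\phi$, extended as an odd function. For $\phi=\mu t$ we have $\omega=\mu w$.

**Lemma 4.** *Suppose that $H^*\psi$ is bounded. The range of $C_\phi$ in $L^2_d$ consists of the functions $F$ with*

$$\int_{-1}^1\frac{F\cos\omega}{w}\,dt=0. \tag{4.1}$$

*On this range, the inverse of $C_\phi$ is*

$$G_\phi F=\cos\omega\;H^*(F\cos\omega)-\sin\omega\;H(F\sin\omega). \tag{4.2}$$

**Proof.** Put $U=e^{i\omega}$ and $B_\phi=\frac12(U\Sigma U^{-1}+U^{-1}\Sigma U)$. For even $F$, we have $G_\phi F=-iB_\phi F$, and (4.1) means $P_0(UF)=0$.

The function $\phi+i\omega=(1+\Sigma)\phi$ lies in $\mathcal H^2$ and has bounded real part. So $(UE)^{\pm1}$ belong to $\mathcal H^\infty$ and preserve $P_+L^2$. Their reflections $(U^{-1}E)^{\pm1}$ preserve $P_-L^2$.

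Let $F=C_\phi f=i(u-v)$. Then $Uu\in P_+L^2$ and $Uv\in P_-L^2$. Hence $P_0(UF)=0$, and

$$-iU^{-1}\Sigma UF=u+v=f-iS_\phi f .$$

Taking odd parts gives $-iB_\phi F=f$.

Conversely, let $F$ be even with $P_0(UF)=0$. Put $u=U^{-1}P_+(UF)$ and $v=-U^{-1}P_-(UF)$. Then $u-v=F$ is even, so we can define $f=u-\check u=v-\check v$. Since $E^{-1}u\in P_+L^2$ and $Ev\in P_-L^2$, these are the functions $u,v$ that Lemma 2 assigns to $f$. Thus $C_\phi f=iF$. □

For real $\eta$, put $\Lambda(\eta)=\|S_\eta\|$. Let $I_0$ and $I_1$ denote the modified Bessel functions.

**Theorem 4.** *For every $\mu=\xi+i\eta$ and every $f\in L^2_d$,*

$$\|C_\mu f\|\ge\frac{\|f\|}{\sqrt{1+\Lambda(\eta)^2}}. \tag{4.3}$$

*The constant equals $a(\mu)$ whenever $\mu$ is real or purely imaginary. In particular, for each $\eta$ it is the largest constant valid for all $\xi$. Moreover,*

$$\Lambda(\eta)\le\int_0^{|\eta|}\sqrt{\frac{(1+I_0(2x))(x+I_1(2x))}{8x}}\;dx. \tag{4.4}$$

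**Proof.** The case $\eta=0$ is Corollary 1. Since $C_{-\mu}=C_\mu$, we may assume $\eta>0$. By Theorem 3, for (4.3) and its sharpness it suffices to compute $a(i\eta)$. Write $\Lambda=\Lambda(\eta)$.

The operator $S_\eta$ is compact and has a positive kernel. Hence $S_\eta^*S_\eta$ has a nonnegative eigenfunction for the eigenvalue $\Lambda^2$. Since $S_\eta^*S_\eta$ commutes with $t\mapsto-t$, symmetrizing gives a nonzero eigenfunction $f_1$ that is even in $t$. By (2.2), $\|C_\eta\|=\sqrt{1+\Lambda^2}$, and this norm is attained at $f_1$.

On the circle, $A_\eta$ is self-adjoint and interchanges odd and even functions. So $\|A_\eta\|=\|C_\eta\|$. Consider the unitary involution $\tau g(\theta)=g(\pi/2-\theta)$. It exchanges $\sin\theta$ and $\cos\theta$ and anticommutes with $\Sigma$. For $\mu=i\eta$ we have $U=e^{-\eta\sin\theta}$, and therefore

$$\tau B_{i\eta}\tau=-A_\eta. \tag{4.5}$$

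Lemma 4 now gives $1/a(i\eta)\le\sqrt{1+\Lambda^2}$.

For the reverse inequality, note that $f_1$ is a series in $\sin n\theta$ with $n$ odd. Hence $F=\tau f_1$ is a series in $\cos n\theta$ with $n$ odd. This $F$ is odd in $t$, so it satisfies (4.1). By (4.5),

$$\|G_{i\eta}F\|=\|A_\eta f_1\|=\sqrt{1+\Lambda^2}\,\|F\|.$$

Thus $a(i\eta)=(1+\Lambda^2)^{-1/2}$.

Finally, since $f_1$ is even in $t$,

$$S_\eta f_1(s)=\int_0^\eta\cosh(xs)\,\langle f_1,w\cosh(xt)\rangle_d\,dx .$$

We have

$$\|\cosh(xs)\|^2=\frac{1+I_0(2x)}2,\qquad\|w\cosh(xt)\|^2=\frac{x+I_1(2x)}{4x}.$$

The Minkowski and Cauchy–Schwarz inequalities give (4.4). □

**Theorem 5.** *Fix $k\ge0$. As $|\eta|\to\infty$,*

$$a_k(\xi+i\eta)=\frac{\sqrt{2\pi}\,(8|\eta|)^{k+1}}{\sqrt{k!\,(k+1)!}}\,e^{-2|\eta|}\bigl(1+O(1/|\eta|)\bigr), \tag{4.6}$$

*uniformly in $\xi\in\mathbb R$.*

**Proof.** Assume $\eta>0$. We work on $I$, and all implied constants depend only on $k$.

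*Step 1: removal of $\xi$.* Let $\Pi$ be the orthogonal projection onto the range of $C_\mu$. By Lemma 4, $1/a_k(\mu)=\sigma_k(G_\mu\Pi)$. Put

$$b=e^{\eta w},\qquad V=e^{-i\xi w},\qquad Z=Vb=e^{-i\mu w},\qquad K=H+H^* .$$

Expanding (4.2) gives

$$4G_\mu=ZKZ+Z^{-1}KZ^{-1}+Z(H^*-H)Z^{-1}+Z^{-1}(H^*-H)Z .$$

Since $1\le|Z|\le e^\eta$, the last three terms have norm $O(e^\eta)$.

Let $\Pi_1$ be the orthogonal projection onto $b^\perp$. Then $V^{-1}\Pi_1V$ projects onto $\bar Z^\perp$, while $\Pi$ projects onto $(\bar Z+\bar Z^{-1})^\perp$. The two projections differ in norm by the sine of the angle between these vectors. This is at most $\|Z^{-1}\|_d/\|Z\|_d=O(\eta^{1/4}e^{-\eta})$. As $V$ is unitary,

$$4/a_k(\mu)=\sigma_k(bKb\,\Pi_1)+O(\eta^{1/4}e^\eta). \tag{4.7}$$

*Step 2: reduction to finite rank.* Substitute $t=\sin x$ with $|x|<\pi/2$, and put $r(x)=\tan(x/2)$. With respect to $dy/\pi$, the kernel of $K$ is

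$$\frac{\cos y-\cos x}{\sin x-\sin y}=\tan\frac{x+y}2=\frac{r(x)+r(y)}{1-r(x)r(y)} .$$

Writing $(g\otimes h)f=\langle f,h\rangle g$, we obtain

$$K=r\otimes1+1\otimes r+rKr .$$

Put $b_n=r^nb$ and $c_n=b_n+b_{n+2}$. Since $|r|\le|x|$ and $\cos x\le1-x^2/3$, we have $\|b_n\|_\infty=O(e^\eta\eta^{-n/2})$. Iterate the identity for $K$ a total of $N=k+2$ times and use $\Pi_1b_0=0$. The result is

$$bKb\,\Pi_1=R+O(e^{2\eta}\eta^{-k-2}),\qquad R=\sum_{n=1}^Nc_{n-1}\otimes\Pi_1b_n, \tag{4.8}$$

where the error operator is $b_NKb_N\Pi_1-b_{N+1}\otimes\Pi_1b_N$.

*Step 3: the singular values of $R$.* Put $L=e^{2\eta}/\sqrt{\pi\eta}$ and $\delta=(8\eta)^{-1/2}$. Let $\nu_n$ be the moments of the standard normal distribution. Laplace's method gives

$$\langle b_n,b_l\rangle=\frac1\pi\int_{-\pi/2}^{\pi/2}r^{n+l}e^{2\eta\cos x}\,dx=L\,\delta^{n+l}\bigl(\nu_{n+l}+O(1/\eta)\bigr),$$

where the integral vanishes exactly when $n+l$ is odd. The same asymptotic formula holds for $\langle c_n,c_l\rangle$.

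The monic Hermite polynomial of degree $n$ has squared norm $n!$, so $\det(\nu_{n+l})_{0\le n,l<j}=\prod_{n<j}n!$. Taking Gram determinants, we find for $1\le j\le k+1$ that

$$\|c_0\wedge\dots\wedge c_{j-1}\|^2=L^j\delta^{j(j-1)}\prod_{n<j}n!\;\bigl(1+O(1/\eta)\bigr),$$

$$\|\Pi_1b_1\wedge\dots\wedge\Pi_1b_j\|^2=\frac{\|b_0\wedge\dots\wedge b_j\|^2}{\|b_0\|^2}=L^j\delta^{j(j+1)}\prod_{n\le j}n!\;\bigl(1+O(1/\eta)\bigr).$$

The product $\sigma_0(R)\cdots\sigma_{j-1}(R)$ is the norm of the exterior power

$$\wedge^jR=\sum_{1\le n_1<\dots<n_j\le N}(c_{n_1-1}\wedge\dots\wedge c_{n_j-1})\otimes(\Pi_1b_{n_1}\wedge\dots\wedge\Pi_1b_{n_j}).$$

Each term has norm $O(L^j\delta^{\sum_i(2n_i-1)})$. The exponent equals $j^2$ for $(n_1,\dots,n_j)=(1,\dots,j)$, and it is at least $j^2+2$ otherwise. Therefore

$$\sigma_0(R)\cdots\sigma_{j-1}(R)=L^j\delta^{j^2}\prod_{n<j}\sqrt{n!\,(n+1)!}\;\bigl(1+O(1/\eta)\bigr).$$

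Dividing the case $j=k+1$ by the case $j=k$ (an empty product if $k=0$) gives

$$\sigma_k(R)=L\,\delta^{2k+1}\sqrt{k!\,(k+1)!}\;\bigl(1+O(1/\eta)\bigr).$$

Since $L\delta^{2k+1}=4e^{2\eta}/\bigl(\sqrt{2\pi}\,(8\eta)^{k+1}\bigr)$, formulas (4.7) and (4.8) give (4.6). □

**Corollary 3.** *There are absolute constants $c,c'>0$ such that, for all $\mu=\xi+i\eta\in\mathbb C$,*

$$c\,(1+|\eta|)e^{-2|\eta|}\le a(\mu)\le c'(1+|\eta|)e^{-2|\eta|}.$$

**Proof.** Use Theorem 5 for large $|\eta|$, and Lemma 1 and Theorem 4 for bounded $|\eta|$. □

**Remark 2.** The exponential loss is confined to few directions: $a_k(\mu)\ge\frac12$ whenever $k+1\ge2|\eta|$. To see this, let $e_n=e_{-n}$ be the Fourier coefficients of $e^{2i\eta\cos\theta}$. Parseval's identity gives $\sum_{n\ge1}|e_n|^2\le\frac12$ and $\sum_{n\ge1}n^2|e_n|^2=\eta^2$. Hence

$$(k+1)\kappa_k^2\le\|\Gamma\|_{HS}^2\le\sum_{n\ge1}n|e_n|^2\le|\eta|/\sqrt2 .$$

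Thus $\kappa_k<3/5$, and (3.3) applies.

## V. Conclusion and Discussions

Whether the cosh-weighted FHT is coercive in $L^2_d$ depends only on the imaginary part of the attenuation. When that part is continuous, the smallest constant occurs for zero real part. For $\phi=\mu t$, this smallest constant is $(1+\|S_\eta\|^2)^{-1/2}$. The integral in (4.4) is asymptotic to $e^{2|\eta|}/(8\sqrt{2\pi}\,|\eta|)$, so (4.3) and (4.4) together give an explicit bound that is asymptotically exact for every $\xi$.

The threshold $\pi/4$ of [10] plays no role for continuous $\psi$. By Corollary 2, it is the exact threshold when only $\|\psi\|_\infty$ is controlled.

Formula (4.6) is related to a theorem of Fuchs [4]. He showed that the eigenvalues $\lambda_k$ of the kernel $\sin\eta(s-t)/[\pi(s-t)]$ on $I$ satisfy

$$1-\lambda_k\sim4\sqrt\pi\,8^k\eta^{k+1/2}e^{-2\eta}/k!\qquad(\eta\to\infty).$$

Comparison with (4.6) gives $a_k(\xi+i\eta)\sim\sqrt{(1-\lambda_k)(1-\lambda_{k+1})}$, uniformly in $\xi$.

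Two questions remain open here. For a fixed $\mu$ off both axes, we have bounds and asymptotics for $a(\mu)$ but not its exact value. For general bounded $\psi$, we have proved the comparison (3.10) only up to the factor $\frac12$ of Theorem 2.
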